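# QUALITATIVE SENSITIVITY ANALYSIS WITH NONCONVEX AND NONSEPARABLE COSTS

Claude

*Autonomous unpublished manuscript*

Gautier, Granot, and Zheng proved that minimal optimal selections of linearly constrained, convex, separable problems have ripple, monotonicity and smoothing properties. We determine where convexity and separability can be given up. Fix a connected constraint matrix and a family of blocks of variables on which arbitrary costs are allowed, such as integrality restrictions, fixed charges or joint costs. The rest of the cost is convex and separable, and a compactness condition ensures that the selection exists. For each of the three properties we give a condition on the matrix and the blocks that is necessary and sufficient for the property to hold for all such costs, under the usual subadditivity hypotheses. One selection has all the properties that can be guaranteed. Smoothing tolerates no block at all. Monotonicity tolerates a family of blocks exactly when it tolerates each block alone. For example, given two complementary arcs on a face of a simple 3-connected plane network, arbitrary arc costs may be placed on all arcs of that face and on no other arc.

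*Key words:* Qualitative sensitivity analysis, monotropic, nonconvex, mixed-integer, complements, substitutes, ripples, matroid connectivity.

## 1. Introduction.

Qualitative sensitivity analysis predicts from the constraint matrix how an optimal solution moves when a parameter changes. Granot and Veinott (1985) developed it for network flows. Gautier, Granot, and Zheng (1998), cited below as GGZ, extended it to monotropic problems, in which a convex separable cost is minimized under linear constraints. Their main result, Theorem 4, says that breaking ties by a strictly convex separable function gives a single optimal selection with the ripple, monotonicity and smoothing properties.

That theorem no longer applies once a model contains a setup cost, an integer variable, or a cost shared by two variables. GGZ allow the perturbed variable a nonconvex cost in their Theorem 1, and they note in their Remark 3 that the conclusions can fail without convexity. This leaves open which variables really need convex separable costs for a given prediction to be valid.

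The paper makes three contributions. First, Theorem 1 in §3 answers this question for each of the three properties. Its conditions are sufficient for one explicit selection and necessary for every selection. Theorem 4 of GGZ is the case in which no arbitrary costs are allowed.

Second, §4 proves the structural fact behind the monotonicity part. Arbitrary costs that are harmless one at a time are harmless together, although they can set off a cascade of jumps in the optimal solution. Apart from subsystems that interact with the rest of the problem through one scalar, the variables carrying such costs are forced to be pairwise complements up to changes of sign.

Third, §5 reduces the test of this condition to the test already needed in the convex case, and solves it for plane networks and for potential problems.

Monotonicity without convexity is the subject of lattice programming (Topkis 1978; Milgrom and Shannon 1994). That theory needs a lattice of decisions, which the solutions of \(Ax=b\) seldom form. When the variables concerned are all pairwise complements, it can be combined with the cycle-decomposition arguments of Gale and Politof (1981) and Granot and Veinott (1985); the last step of §4.4 is of this kind. Other extensions rest on discrete convexity or on polymatroids (Murota and Shioura 2005; Harks, Klimm, and Peis 2018; Chen and Li 2021), and retain a form of convexity. We know of no earlier necessary and sufficient condition for placing arbitrary costs in a problem with a general constraint matrix.

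## 2. Notation and preliminaries.

Let \(A\) be a real matrix with columns indexed by \(J=\{1,\dots,n\}\), and let \(L=\{x:Ax=0\}\). Write \(\sigma(x)\) for the support of \(x\) and \(x_B\) for its restriction to \(B\subseteq J\). A vector \(u\) *conforms* to \(d\) if \(u_kd_k>0\) for all \(k\in\sigma(u)\).

The *elementary vectors* are the nonzero vectors of \(L\) with minimal support. Equivalently, they are the nonzero vectors that span a subspace of the form \(\{x\in L:x_C=0\}\). Every \(d\in L\) is a sum of elementary vectors conforming to \(d\) (Rockafellar 1984, Chapter 10). We call such a sum a *conformal decomposition*. Variables \(i\) and \(j\) are *complements* if \(e_ie_j\ge0\) for every elementary vector \(e\), and *substitutes* if always \(e_ie_j\le0\).

**Blocks and instances.** Let \(\mathcal B\) be a family of nonempty, possibly overlapping subsets of \(J\), called *blocks*, and let \(N\) be their union. We study

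\[
\min\Big\{c(x,t)=\sum_{k\in J}c_k(x_k,t_k)+\sum_{B\in\mathcal B}h_B(x_B)\;:\;Ax=b\Big\}. \tag{1}
\]

All costs take values in \(\mathbb R\cup\{+\infty\}\), and \(t\) ranges over a subset \(T\) of a product of partially ordered sets. Let \(X(t)\) be the set of optimal solutions. Ties are broken by \(v(x)=\sum_kv_k(x_k)\), where each \(v_k\) is finite and convex; \(v=0\) is allowed. These data form an *instance* of \((A,\mathcal B)\) if:

- **(H1)** \(c_k(\cdot,t_k)\) is convex for all \(k\notin N\) and \(t\in T\);
- **(H2)** for all \(t\in T\) the optimal value is finite, and the minimizers of \(v\) over \(X(t)\) form a nonempty compact set.

Nothing more is asked of \(h_B\), or of \(c_k\) for \(k\in N\). Condition (H2) holds if the costs are lower semicontinuous, a finite optimum is attained, and either \(v\) is coercive or \(X(t)\) is bounded.

The *minimal selection* \(x(t)\) is the lexicographically least minimizer of \(v\) over \(X(t)\). If there are no blocks and \(v\) is strictly convex, it is the selection of GGZ.

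We call \(c_j\) *subadditive* if

\[
c_j(\xi',\tau)+c_j(\xi,\tau')\le c_j(\xi,\tau)+c_j(\xi',\tau')\qquad(\xi'\le\xi,\ \tau\le\tau').
\]

This is the definition of GGZ restricted to comparable parameters. For real parameters, \(c_j\) is *doubly subadditive* if both \(c_j\) and \((\xi,\tau)\mapsto c_j(\tau-\xi,\tau)\) are subadditive.

**Connectedness.** The matrix \(A\) is *connected* if any two variables, equal or not, lie in the support of a common elementary vector. In general \(L\) is a direct sum over connected components and variables fixed by the constraints (see GGZ, §3). If no block meets two of these, both (1) and the minimal selection separate into independent parts. So connectedness is no restriction when costs are separable.

## 3. Qualitative properties of minimal selections.

Two definitions are needed for the main result.

- A *ripple from* \(B\subseteq J\) is a vector \(d\in L\) such that every nonzero \(u\in L\) conforming to \(d\) has \(u_B\neq0\).
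- Given \(i,j\in J\) and \(\varepsilon\in\{1,-1\}\), a nonempty set \(B\) is *neutral* if \(\varepsilon d_id_j\ge0\) for every ripple \(d\) from \(B\).

Multiples of ripples are ripples, and a ripple from \(B\) is a ripple from every larger set. Hence nonempty subsets of neutral sets are neutral.

An elementary vector with \(e_j\ne0\) is a ripple from \(\{j\}\), and every ripple from \(\{j\}\) is a conformal sum of such vectors. Thus \(\{j\}\) is neutral exactly when \(i\) and \(j\) are complements (\(\varepsilon=1\)) or substitutes (\(\varepsilon=-1\)).

**Theorem 1 (Qualitative Properties with Arbitrary Costs).** *Let \(A\) be connected and let \(i,j\in J\). In any instance of \((A,\mathcal B)\), let \(t,t'\in T\) differ only in component \(j\), and put \(\Delta=x(t')-x(t)\).*

*(a) Ripple. The vector \(\Delta\) is a conformal sum of elementary vectors whose supports meet \(N\cup\{j\}\). If \(k\in J\) and \(M\ge0\) satisfy \(|e_i|\le M|e_k|\) for every elementary vector whose support meets \(N\cup\{j\}\), then \(|\Delta_i|\le M|\Delta_k|\).*

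*(b) Monotonicity. Let \(\varepsilon\in\{1,-1\}\). If \(\{j\}\) and each block are neutral, then \(\varepsilon\Delta_i\ge0\) whenever \(c_j\) is subadditive and \(t_j\le t'_j\).*

*(c) Smoothing. If there are no blocks, then \(0\le\Delta_j\le t'_j-t_j\) whenever \(c_j\) is doubly subadditive and \(t_j\le t'_j\).*

*These conditions on \((A,\mathcal B)\) are necessary. If the condition in (a) or (b) fails, there is an instance with \(c_j\) doubly subadditive in which every optimal selection violates the corresponding inequality. If there is a block, there is such an instance in which every coordinate of every optimal selection is discontinuous in \(t_j\).*

**Remark 1 (The convex case).** Take \(\mathcal B=\emptyset\). Part (a) gives the two ripple inequalities of GGZ, with \(M=M_{ki}=\max\{|e_i|:e\text{ elementary},\ e_k=1\}\) and with \(M=1\). Part (b) gives their monotonicity property. Parts (a) and (c) give \(|\Delta_i|\le M_{ji}|t'_j-t_j|\), which yields their smoothing bound when summed along a monotone sequence of steps. Applied to each component, Theorem 1 therefore contains their Theorem 4.

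**Remark 2 (One block at a time).** Part (b) does not ask that \(N\cup\{j\}\) be neutral, and unions of neutral sets usually are not. For example, \(\{i\}\) and \(\{j\}\) are neutral for complements \(i,j\) and \(\varepsilon=1\). But unless \(x_i\) and \(x_j\) are proportional on \(L\), the shortest \(d\in L\) with \((d_i,d_j)=(-1,1)\) is a ripple from \(\{i,j\}\). So (b) does not follow merely from knowing that \(\Delta\) is a ripple from \(N\cup\{j\}\).

### 3.1. Exchanges between optimal solutions.

A *piece* of \(d\in L\) is a vector \(f\in L\) such that each \(f_k\) lies between \(0\) and \(d_k\), and \(f_B\in\{0,d_B\}\) for every block \(B\). The next lemma adapts the exchange argument of Granot and Veinott (1985).

**Lemma 2.** *Let \(t,t'\) differ only in component \(j\), and put \(x=x(t)\), \(x'=x(t')\). No nonzero piece \(f\) of \(x'-x\) satisfies*

\[
c_j(x_j+f_j,t_j)+c_j(x'_j-f_j,t'_j)\le c_j(x_j,t_j)+c_j(x'_j,t'_j). \tag{2}
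\]

*In particular, no nonzero piece has \(f_j=0\).*

**Proof.** Suppose that \(f\) does, and replace the pair \((x,x')\) by \((x+f,\,x'-f)\). Both new points satisfy the linear constraints.

On each block the two vectors are either unchanged or interchanged. So the total contribution of each \(h_B\), and of each \(c_k\) with \(k\in N\setminus\{j\}\), is unchanged. In every coordinate the new values lie between the old ones and have the same sum. By convexity, the total contribution of each \(c_k\) with \(k\notin N\cup\{j\}\) does not increase, and neither does that of any \(v_k\).

With (2), this gives \(x+f\in X(t)\) and \(x'-f\in X(t')\). It then shows that these points minimize \(v\) over those sets. By lexicographic minimality of \(x\) and \(x'\), the first nonzero entry of \(f\) is both positive and negative, a contradiction. □

### 3.2. Ripples of quadratic problems.

Here \(L\) may be any subspace of \(\mathbb R^J\). For \(w\in(0,\infty)^J\) put \(\langle x,y\rangle_w=\sum_aw_ax_ay_a\). Define \(g^a=g^a(w)\in L\) by

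\[
\langle g^a,x\rangle_w=x_a\quad(x\in L),
\]

and let \(G_{ab}=g^a_b=\langle g^a,g^b\rangle_w\). The matrix \(G\) is symmetric and its entries are rational functions of \(w\). It is the transfer matrix of electrical network theory (Bott and Duffin 1953), and the following facts are classical in that setting.

**Lemma 3.** *(i) Each \(g^k(w)\) is a ripple from \(\{k\}\).*

*(ii) We have \(\partial G_{ab}/\partial w_q=-G_{aq}G_{qb}\). When only \(w_q\) varies, this derivative vanishes everywhere or nowhere.*

*(iii) For every elementary vector \(e\), the vector \(e_ke/\|e\|^2\) is a limit of vectors \(g^k(w)\).*

**Proof.** (i) If \(u\in L\) is nonzero and conforms to \(g^k\), then \(u_k=\langle g^k,u\rangle_w>0\).

(ii) Let \(s>-w_q\). Since \(G_{qq}=\langle g^q,g^q\rangle_w\ge w_qG_{qq}^2\), we have \(1+sG_{qq}>0\). Substitution in the defining equation shows that adding \(s\) to \(w_q\) replaces \(g^a\) by

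\[
g^a-\frac{sG_{aq}}{1+sG_{qq}}\,g^q .
\]

The derivative in \(s\) of coordinate \(b\) is \(-G_{aq}G_{qb}/(1+sG_{qq})^2\).

(iii) Put \(w_a=1\) on \(\sigma(e)\) and \(w_a=R\ge1\) elsewhere. From \(\|g^k\|^2\le\langle g^k,g^k\rangle_w=g^k_k\le\|g^k\|\) we get \(\langle g^k,g^k\rangle_w\le1\). As \(R\to\infty\), the vectors \(g^k\) are therefore bounded, and every cluster point is supported in \(\sigma(e)\). Such a point is a multiple of \(e\), and \(\langle g^k,e\rangle_w=e_k\) determines the multiple. □

If \(A\) is connected, (iii) shows that no \(G_{ab}\) vanishes identically. The weights at which all \(G_{ab}\) are nonzero are then dense. Consequently:

\[
\text{an elementary vector with }e_l\ne0\text{ is a limit of ripples from }\{l\}\text{ having full support.} \tag{3}
\]

### 3.3. Proof of Theorem 1.

*Sufficiency.* Suppose that a term in a conformal decomposition of \(\Delta\) vanishes on \(N\cup\{j\}\). It is then a nonzero piece with \(j\)th entry zero, contrary to Lemma 2. Absolute values add in a conformal sum, so (a) follows.

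Now let \(c_j\) be subadditive and \(t_j\le t'_j\). If \(\Delta_j\le0\), the piece \(f=\Delta\) satisfies (2). Hence either \(\Delta=0\) or \(\Delta_j>0\).

If the conclusion of (b) failed, we would thus have \(\Delta_j>0>\varepsilon\Delta_i\). Theorem 4 below then gives a nonzero piece with \(f_j=0\), contrary to Lemma 2.

For (c), put \(\delta=t'_j-t_j\) and suppose that \(\Delta_j>\delta\). As there are no blocks, \(f=(1-\delta/\Delta_j)\Delta\) is a nonzero piece. For this piece, (2) is the subadditivity of \(c_j(\tau-\xi,\tau)\) at \(\xi=t_j-x_j(t)\) and \(\xi'=t'_j-x_j(t')<\xi\). This again contradicts Lemma 2.

*Necessity.* Let \(B\) be a block or the set \(\{j\}\), and let \(d\) be a ripple from \(B\) with \(d_j>0\). Build an instance as follows.

- Take \(b=0\) and \(v=0\), and let only the real parameter \(t_j\) vary.
- Confine each \(x_k\) to the closed interval between \(0\) and \(d_k\), by an infinite cost outside it.
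- Add \((x_j-t_j)^2\) to \(c_j\).
- If \(B\) is a block, let \(h_B\) be zero on \(\{0,d_B\}\) and infinite elsewhere. All other block costs are zero.

Conditions (H1) and (H2) hold, and \(c_j\) is doubly subadditive. For every \(x\in L\) of finite cost, both \(x\) and \(d-x\) conform to \(d\). So \(x_B=0\) forces \(x=0\), and \(x_B=d_B\) forces \(x=d\). The unique optimal solution is therefore \(0\) at \(t_j=0\) and \(d\) at \(t_j=d_j\). If \(B\) is a block, these are the only feasible points of finite cost, and the solution jumps between them at \(t_j=d_j/2\).

It remains to choose \(d\), changing its sign if necessary. If the condition in (b) fails, take a ripple with \(\varepsilon d_id_j<0\) from \(\{j\}\) or from a block. If the condition in (a) fails, (3) gives a ripple from some \(\{l\}\subseteq N\cup\{j\}\) with \(d_j\ne0\) and \(|d_i|>M|d_k|\). If there is a block, (3) gives a ripple from it with full support. □

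**Remark 3 (Integer variables).** For a block \(\{l\}\), scale \(d\) so that \(|d_l|=1\). The counterexample is then a convex problem with one two-valued integer variable. So the conditions of Theorem 1 are also exact for convex separable mixed-integer problems in which any of the variables in \(N\) may be declared integer.

## 4. Splitting null vectors.

The proof of Theorem 1(b) used the following result, which is proved in §4.4.

**Theorem 4 (Splitting).** *Let \(A\) be connected, and suppose that \(\{j\}\) and each block are neutral. Then every \(d\in L\) with \(d_j>0>\varepsilon d_i\) has a piece \(f\) with \(f_i=d_i\) and \(f_j=0\).*

We begin with a normalization. Adjoin two new variables, constrained to equal \(\varepsilon x_i\) and \(x_j\). The new null space is isomorphic to the old one, and conformity, elementary vectors, ripples and connectedness are preserved. Let the new variables take over the roles of \(i\) and \(j\), and call them the *terminals*. We may thus assume throughout §4 that

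\[
\varepsilon=1,\qquad i\ne j,\qquad\text{no block contains }i\text{ or }j.
\]

### 4.1. Gluing and linking.

For \(Q\subseteq J\), let \(Z(Q)\) be the span, in the dual space \(L^*\), of the functionals \(x\mapsto x_k\) with \(k\in Q\). Put

\[
\lambda(Q)=\dim\big(Z(Q)\cap Z(J\setminus Q)\big)=\dim Z(Q)+\dim Z(J\setminus Q)-\dim L .
\]

This is the connectivity function of the matroid of coordinate functionals, and it is submodular. We use two facts, valid for any subspace \(L\).

**Gluing.** *If every functional in \(Z(Q)\cap Z(J\setminus Q)\) takes the same value at \(x,y\in L\), then the vector equal to \(x\) on \(Q\) and to \(y\) elsewhere belongs to \(L\).*

Indeed, evaluation at \(x\) on \(Z(Q)\) and evaluation at \(y\) on \(Z(J\setminus Q)\) agree on the intersection. They therefore define a linear form on the sum \(L^*\), that is, a point of \(L\).

**Linking.** *Let \(Y\subseteq J\setminus\{i,j\}\), and suppose that \(\lambda(Q)\ge2\) whenever \(Y\subseteq Q\subseteq J\setminus\{i,j\}\). Then there is \(C\subseteq J\setminus(Y\cup\{i,j\})\) such that \(F=\{x\in L:x_C=0\}\) satisfies:*

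- **(L1)** *the map \(x\mapsto(x_i,x_j)\) sends \(F\) onto \(\mathbb R^2\);*
- **(L2)** *if \(x\in F\) and \(x_Y=0\), then \(x_i=x_j=0\).*

This is a case of Tutte's Linking Theorem (Tutte 1965; Oxley 2011, §8.5). That theorem says that, for disjoint sets \(Y,Y'\) in a matroid on \(J\), there is a minor on \(Y\cup Y'\) in which the connectivity of \(Y\) equals \(\min\{\lambda(Q):Y\subseteq Q\subseteq J\setminus Y'\}\). Take \(Y'=\{i,j\}\) and let \(C\) be the contracted set. Contracting \(C\) restricts the functionals to \(F\). Connectivity two then means that, on \(F\), the functionals \(x_i,x_j\) are independent and lie in the span of those indexed by \(Y\).

### 4.2. Reduced spaces.

Call a subspace \(L\) *reduced* if no coordinate vanishes identically on it and \(\lambda(Q)\ge2\) for all \(Q\subseteq J\setminus\{i,j\}\) with \(|Q|\ge2\). In a reduced space, neutrality forces complementarity.

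**Lemma 5.** *Let \(L\) be reduced, let \(k\notin\{i,j\}\), and let \(\{k\}\) be neutral. Then \(k\) is a complement of both \(i\) and \(j\), or a substitute of both.*

**Proof.** By Lemma 3(i) and neutrality,

\[
G_{ki}(w)\,G_{kj}(w)\ge0\qquad\text{for all }w. \tag{4}
\]

We first show that \(G_{ki}\) does not take both signs. Suppose that \(G_{ki}(w^+)>0>G_{ki}(w^-)\). Since \(G_{ki}\) is a nonzero rational function, we may perturb \(w^+\) and \(w^-\) so that it is nonzero at every corner of the box they span. It then changes sign along some edge of this box. By Lemma 3(ii), its derivative along that edge is nonzero. Hence

\[
\Sigma=\{w: G_{ki}(w)=0,\ \nabla G_{ki}(w)\ne0\}
\]

is a nonempty smooth hypersurface. The function \(G_{ki}\) takes both signs arbitrarily near each point of \(\Sigma\). So (4) and continuity give \(G_{kj}=0\) on \(\Sigma\).

Choose \(w\in\Sigma\) so that \(Q=\sigma(g^k(w))\) has the largest possible size. Then \(i,j\notin Q\), and \(k\in Q\) because \(G_{kk}>0\). Since \(\nabla G_{ki}(w)\ne0\), some \(q\) has \(G_{kq}G_{qi}\neq0\). This \(q\) lies in \(Q\), and it differs from \(k\) because \(G_{ki}=0\). Thus \(|Q|\ge2\).

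At nearby points of \(\Sigma\) the support of \(g^k\) contains \(Q\), so it equals \(Q\). For each \(a\notin Q\), the function \(G_{ka}\) therefore vanishes on \(\Sigma\) near \(w\). It follows that \(\nabla G_{ka}(w)=\rho_a\nabla G_{ki}(w)\) for some scalar \(\rho_a\). Take component \(q\in Q\), apply Lemma 3(ii), and divide by \(G_{kq}\neq0\). This gives

\[
\langle g^q,g^a\rangle_w=G_{qa}=\rho_aG_{qi}\qquad(q\in Q,\ a\notin Q).
\]

So the pairing between \(\operatorname{span}\{g^q:q\in Q\}\) and \(\operatorname{span}\{g^a:a\notin Q\}\) has rank at most one. The inner product identifies these spans with \(Z(Q)\) and \(Z(J\setminus Q)\), and it is positive definite on their intersection. Hence \(\lambda(Q)\le1\), which is impossible in a reduced space.

By symmetry, \(G_{kj}\) does not take both signs either. If neither function is identically zero, they are simultaneously nonzero at some \(w\), where (4) gives them the same sign. In all cases there is \(s\in\{1,-1\}\) with \(sG_{ki}\ge0\) and \(sG_{kj}\ge0\) everywhere. Lemma 3(iii) now gives \(se_ke_i\ge0\) and \(se_ke_j\ge0\) for every elementary vector \(e\). □

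**Lemma 6.** *Let \(L\) be reduced and let \(i,j\) be complements. If \(k,l\notin\{i,j\}\) are complements of both \(i\) and \(j\), then \(k\) and \(l\) are complements.*

**Proof.** Suppose that an elementary vector \(e\) has \(e_k>0>e_l\). The hypotheses force \(e_i=e_j=0\). Put \(Y=\sigma(e)\). Since \(|Y|\ge2\), linking applies. Choose a maximal set \(C\subseteq J\setminus(Y\cup\{i,j\})\) for which (L1) and (L2) hold. Note that \(e\in F\).

We claim that

\[
\{x\in F:x_i=x_j=0\}=\mathbb Re. \tag{5}
\]

Suppose that a vector \(x\) on the left has \(x_a\ne0\) for some \(a\notin Y\). Adding \(a\) to \(C\) preserves (L2). It also preserves (L1), because coordinate \(a\) of any vector of \(F\) can be cancelled by a multiple of \(x\). This contradicts maximality. So \(x\) is supported in \(Y\), and (5) follows.

By (L1) and (5), for each \(a\in Y\) the map \(x\mapsto(x_i,x_j,x_a)\) is an isomorphism from \(F\) to \(\mathbb R^3\). Let \(p^a\) and \(q^a\) be the preimages of \((1,0,0)\) and \((0,1,0)\). Each spans a subspace of \(L\) defined by vanishing coordinates, so each is elementary. By (5),

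\[
p^a=p^k+\alpha_ae,\qquad q^a=q^k+\beta_ae
\]

for some scalars \(\alpha_a,\beta_a\). Since \(k\) and \(l\) are complements of \(i\),

\[
0\le p^a_k=\alpha_ae_k,\qquad 0\le p^a_l=(\alpha_a-\alpha_l)e_l .
\]

Hence \(0\le\alpha_a\le\alpha_l\) for all \(a\in Y\). If \(\alpha_l=0\), all the \(p^a\) coincide. Then \(p^k\) vanishes on \(Y\) although \(p^k_i=1\), contrary to (L2). So \(\alpha_l>0\), and in the same way \(\beta_l>0\).

Now put

\[
u=\beta_lp^k-\alpha_lq^k=\beta_lp^l-\alpha_lq^l .
\]

Then \(u_k=u_l=0\) and \(u_i>0>u_j\). The functionals \(x_k,x_l\) are independent on the three-dimensional space \(F\), since \(e_k\ne0\), \(p^k_k=0\) and \(p^k_l=-\alpha_le_l\ne0\). So \(u\) spans \(\{x\in F:x_k=x_l=0\}\) and is elementary. This contradicts the complementarity of \(i\) and \(j\). □

### 4.3. Collapsing one-ports.

Return to a connected matrix \(A\). We have \(\lambda(Q)\ge1\) whenever \(\emptyset\ne Q\ne J\). Otherwise an elementary vector meeting both \(Q\) and its complement could be glued to \(0\), giving a nonzero vector of \(L\) with smaller support.

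A *one-port* is a set \(Q\subseteq J\setminus\{i,j\}\) with \(\lambda(Q)=1\). Collapsing one-ports is a form of decomposition along 2-separations (Cunningham and Edmonds 1980). We prove what is needed directly.

Every nonterminal singleton is a one-port. If two one-ports intersect, submodularity gives

\[
\lambda(Q\cup Q')\le 2-\lambda(Q\cap Q')\le1,
\]

so their union is a one-port. The maximal one-ports, together with \(\{i\}\) and \(\{j\}\), therefore form a partition \(\mathcal Q\) of \(J\).

For each part \(Q\), choose a functional \(\pi_Q\) spanning \(Z(Q)\cap Z(J\setminus Q)\). For the terminals take \(x_i\) and \(x_j\). Put

\[
\pi(x)=(\pi_Q(x))_{Q\in\mathcal Q},\qquad \bar L=\pi(L)\subseteq\mathbb R^{\mathcal Q}.
\]

The terminal coordinates of \(\bar L\) are again called \(i\) and \(j\).

The value \(\pi_Q(x)\) depends only on \(x_Q\). Starting from a preimage of \(y\) and gluing one part at a time, we obtain the following rule.

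> **(G)** Let \(y\in\bar L\), and for each part \(Q\) let \(x^Q\in L\) satisfy \(\pi_Q(x^Q)=y_Q\). Then the vector that equals \(x^Q\) on each \(Q\) belongs to \(L\), and \(\pi\) maps it to \(y\).

**Lemma 7.** *(i) The space \(\bar L\) is reduced.*

*(ii) Every neutral set \(B\subseteq J\setminus\{i,j\}\) lies in one part.*

*(iii) If \(\{k\}\) is neutral in \(L\) and \(k\) lies in the part \(K\), then the single coordinate \(K\) is neutral in \(\bar L\).*

**Proof.** (i) No \(\pi_Q\) is zero. Let \(\mathcal S\) consist of at least two nonterminal parts, and let \(U\) be their union. By maximality of the parts, \(\lambda(U)\ge2\).

Let \(\varphi\in Z(U)\cap Z(J\setminus U)\). Suppose that \(x\in L\) has \(\pi_Q(x)=0\) for all \(Q\in\mathcal S\). By (G), the vector \(x'\) equal to \(0\) on \(U\) and to \(x\) elsewhere lies in \(L\). Then \(\varphi(x)=\varphi(x')=0\). So \(\varphi\) is a combination of the \(\pi_Q\) with \(Q\in\mathcal S\). By symmetry it is also a combination of those with \(Q\notin\mathcal S\). The connectivity of \(\mathcal S\) in \(\bar L\) is thus at least \(\lambda(U)\ge2\).

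(ii) Otherwise no one-port contains \(B\), and linking applies with \(Y=B\). Choose \(x\in F\) with \((x_i,x_j)=(-1,1)\). Let \(d\) be the shortest vector of \(F\) with \(d_B=x_B\). By (L2), \((d_i,d_j)=(-1,1)\).

If a nonzero \(u\in L\) conformed to \(d\) and vanished on \(B\), it would lie in \(F\), and subtracting a small positive multiple of it would shorten \(d\). So \(d\) is a ripple from \(B\), contrary to neutrality.

(iii) For each part \(Q\), choose an elementary vector \(e^Q\) whose support meets both \(Q\) and its complement. By connectedness we can arrange that \(e^K_k\ne0\). We have \(\pi_Q(e^Q)\ne0\), since otherwise gluing with \(0\) would reduce the support. Scale so that \(\pi_Q(e^Q)=1\).

Let \(y\) be a ripple from the coordinate \(K\) in \(\bar L\). By (G), the vector \(d\) equal to \(y_Qe^Q\) on each \(Q\) lies in \(L\), and \((d_i,d_j)=(y_i,y_j)\). It suffices to show that \(d\) is a ripple from \(\{k\}\).

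Let \(u\in L\) be nonzero and conform to \(d\). The functional \(\pi_Q\) vanishes at \(u-\pi_Q(u)e^Q\). So the restriction of this vector to \(Q\), extended by zeros, lies in \(L\). Its support is a proper subset of \(\sigma(e^Q)\), so it is zero. Thus \(u\) equals \(\pi_Q(u)e^Q\) on each part \(Q\).

It follows that \(\pi(u)\) is nonzero and conforms to \(y\). Hence \(\pi_K(u)\ne0\), and \(u_k=\pi_K(u)e^K_k\ne0\). □

### 4.4. Proof of Theorem 4.

Call a nonterminal part a *cell* if its coordinate is neutral in \(\bar L\). By Lemma 7(ii) and (iii), every block lies in a cell. By Lemma 7(iii) with \(k=j\), the terminals are complements in \(\bar L\).

The space \(\bar L\) is reduced. By Lemma 5, we can choose the signs of the \(\pi_Q\) so that every cell is a complement of both terminals. By Lemma 6, the set \(\mathcal P\) of cells and terminals then consists of pairwise complements in \(\bar L\).

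Let \(d\in L\) have \(d_j>0>d_i\), and take a conformal decomposition of \(\pi(d)\) in \(\bar L\). No term has entries of opposite signs on \(\mathcal P\). Let \(y\) be the sum of the terms that have a negative entry on \(\mathcal P\). Then

\[
y_Q=\min\{\pi_Q(d),0\}\qquad(Q\in\mathcal P).
\]

For every part write \(y_Q=\theta_Q\pi_Q(d)\) with \(0\le\theta_Q\le1\), taking \(\theta_Q=0\) when \(\pi_Q(d)=0\). Then \(\theta_Q\in\{0,1\}\) on \(\mathcal P\), with value \(1\) at \(i\) and \(0\) at \(j\).

By (G), the vector \(f\) equal to \(\theta_Qd\) on each part \(Q\) belongs to \(L\). Since every block lies in a cell, \(f\) is a piece of \(d\). It has \(f_i=d_i\) and \(f_j=0\). This proves Theorem 4 and completes the proof of Theorem 1. □

## 5. Computations and applications.

Say that \(\mathcal B\) is *tolerated* for \((i,j,\varepsilon)\) if every instance of \((A,\mathcal B)\) with \(c_j\) subadditive has an optimal selection for which \(\varepsilon x_i\) is nondecreasing in \(t_j\). For connected \(A\), Theorem 1 shows that the minimal selection then always serves. Below, \(J\) is the original set of variables, and the cells are formed after the terminals have been adjoined.

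### 5.1. Finding the tolerated blocks.

**Corollary 8 (Cells).** *Let \(A\) be connected, and let \(i,j\) be complements (\(\varepsilon=1\)) or substitutes (\(\varepsilon=-1\)). The maximal neutral subsets of \(J\) are the cells, so they are pairwise disjoint. A family of blocks is tolerated if and only if each block lies in a cell.*

**Proof.** Every neutral set lies in a cell, by Lemma 7. Conversely, suppose that a ripple \(d\) from a cell has \(d_j>0>\varepsilon d_i\). The construction of §4.4 gives nonzero vectors \(f\) and \(d-f\) conforming to \(d\), one of which vanishes on that cell. This is a contradiction, so cells are neutral. The last assertion follows from Theorem 1. □

Two variables lie in the same part exactly when \(\lambda\) has minimum one over the sets that contain both and avoid the terminals. For rational \(A\), the partition and \(\bar L\) can thus be found in polynomial time by submodular minimization (Grötschel, Lovász, and Schrijver 1981).

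By Lemma 5, and by conformal decomposition for the converse, a nonterminal part is a cell exactly when it is a complement of both terminals in \(\bar L\), or a substitute of both. So all cells are found with \(O(n)\) further complementarity tests. Such tests are hard in general (GGZ, §5), but they are the ones the convex theory already needs. Evaluating the selection itself still requires solving nonconvex problems.

### 5.2. Plane networks.

**Corollary 9 (Faces).** *Let \(A\) be the node-arc incidence matrix of a simple 3-connected plane graph. Let \(i\ne j\) be arcs on the boundary \(\Gamma\) of a face, with the arcs of \(\Gamma\) oriented cyclically. A family of blocks is tolerated for \((i,j,1)\) if and only if every block is a single arc of \(\Gamma\).*

**Proof.** The cycle matroid of the graph is 3-connected (Oxley 2011, Chapter 8), and a matroid and its dual have the same connectivity function. So \(\lambda(Q)\ge2\) whenever \(Q\) and \(J\setminus Q\) both have at least two elements. Adjoining terminals cannot decrease this value. If \(|J\setminus Q|\le1\), then \(Z(Q)=L^*\) contains the two independent terminal functionals, so the connectivity of \(Q\) is again at least two once terminals are adjoined. Hence all parts are singletons, and \(\bar L\) may be taken to be \(L\) with the terminals adjoined.

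The elementary vectors are the multiples of oriented simple cycles. Such a cycle has the given face on one side, so it traverses all its arcs in \(\Gamma\) in the same sense. The arcs of \(\Gamma\) are therefore pairwise complements, and each is a cell.

Suppose that an arc \(k\notin\Gamma\) is also a cell. By Lemmas 5 and 6, after reversing \(k\) if necessary, it is a complement of every arc of \(\Gamma\). By Menger's theorem, some path through \(k\) joins two distinct nodes of \(\Gamma\) and otherwise avoids \(\Gamma\). Traverse it so that \(k\) is used forwards, and return along \(\Gamma\) against its orientation. This simple cycle uses \(k\) forwards and an arc of \(\Gamma\) backwards, a contradiction. Corollary 8 completes the proof. □

Thus every arc of the face may carry a fixed charge or an integrality restriction at the same time. A single two-valued arc anywhere else can reverse the prediction.

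### 5.3. Potentials and tensions.

Consider a connected simple graph. The variables are a potential \(p_u\) for each node and a tension \(p_u-p_{u'}\) for each edge \(uu'\). The space \(L\) is the tension space of the graph with an apex added. That graph is 2-connected, so the constraint matrix is connected. Take \(i,j\) to be the potentials of distinct nodes \(r,s\), and \(\varepsilon=1\).

**Corollary 10 (Potentials).** *In this setting, a family of singleton blocks is tolerated if and only if none of its blocks is the tension of an edge on a simple path from \(r\) to \(s\).*

**Proof.** Suppose that an edge lies on such a path. Assign potential \(1\) to the nodes of the path on one side of the edge, \(-1\) to those on the other side, and \(0\) to all other nodes. A conforming vector vanishes off the path and is constant on each side, nonnegative on one and nonpositive on the other. If its tension on the edge is zero, it is zero. So we have a ripple from that edge with \(p_rp_s<0\), and the edge is not neutral.

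For any other edge, Menger's theorem gives a node \(z\) that meets every path from its ends to \(\{r,s\}\). For a potential variable, let \(z\) be its own node. In either case, let \(W\) be the set of nodes reachable from \(\{r,s\}\setminus\{z\}\) without visiting \(z\).

Take a vector with \(p_rp_s<0\), and change its sign if necessary so that \(p_z\ge0\). The potentials equal to \(\min\{p_u,0\}\) on \(W\) and to \(0\) elsewhere define a nonzero conforming vector. It vanishes at the variable in question, so the original vector is not a ripple from that variable. Hence all these variables, including \(j\), are neutral, and Theorem 1 applies. □

The tolerance of arbitrary costs on the potentials is the familiar consequence of Topkis (1978). Corollary 10 adds the exact set of tensions whose costs may also be arbitrary.
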